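\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propn}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\oW}{\overline{W}}
\newcommand{\uW}{\underline{W}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tN}{\widetilde{N}}

\title{A short proof of the regret bound for stochastic gradient pricing in a service system with balking customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
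\noindent This paper revisits an algorithm of Bodas, Honnappa, Mandjes and Ravner that learns the revenue-maximizing price of a single-server queue with balking. Their main results are that step sizes of order $k^{-\alpha}$ give a mean squared price error $\mathcal{O}(k^{-\alpha})$ and a regret $\mathcal{O}(\sum_{k\le L}T_k^*k^{-\alpha/2})$, where $T_k^*$ is the nominal length of the $k$-th sampling window. We give a short, self-contained proof of both results, for the same algorithm and under weaker assumptions on the queue. The main observation is that one extra unit of work postpones every future arrival by at most one unit of time. A single application of optional stopping then bounds the regret of {\it any} pricing policy by a multiple of its cumulative price error. No rate of convergence to stationarity and no estimate of the workload are needed.
\end{abstract}

\section{Introduction}

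We consider a provider who sells access to a single server. Customers see the price and the current workload and then decide whether to join, and the provider wants to learn the price that maximizes long-run revenue. The difficulty in analyzing a learning rule is that the queue has memory: work admitted at an old price affects the demand at the current one.

\medskip

{\it Online pricing in queues~---} Chen, Liu and Hong \cite{CLH} analyzed stochastic gradient pricing in a GI/GI/1 queue by splitting the regret into a part caused by suboptimal decisions and a part caused by non-stationarity. Bodas, Honnappa, Mandjes and Ravner \cite{BHMR} brought this approach to queues with balking, using a gradient estimator based on infinitesimal perturbation analysis (IPA). Their two main theorems give a convergence rate for the prices \cite[Theorem~6.4]{BHMR} and a regret bound \cite[Theorem~6.5]{BHMR}. To control non-stationarity they establish a four-part coupling result that rests on geometric contraction \cite[Proposition~3.9]{BHMR}, and then track, from window to window, the distance between the workload and a moving steady state \cite[Appendix~A.6]{BHMR}. We know of no other proof of their regret bound. The recent work \cite{CHL} also treats congestion-dependent demand, but for birth--death queues with a finite price menu.

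\medskip

{\it Our approach~---} We do not split the regret. We ask how long it takes to collect a given number of customers, and compare the whole run of the algorithm with one reference queue that always charges the optimal price $p^*$. A price error lengthens one interarrival time by a proportional amount, and the queue never amplifies this delay.

\medskip

{\it Value-function comparisons~---} Comparing two Markov systems through the finite-horizon value functions of one of them is the method of van Dijk and Puterman \cite{vDP}; it also underlies the performance difference identity of Kakade and Langford \cite{KL}. Establishing properties of such functions by induction is surveyed by Koole \cite{Koole}. Closest in spirit is the work of Agrawal and Jia \cite{AJ} on learning in inventory systems, where a horizon-free bound on value differences replaces a coupling-time estimate. What we add is a value function suited to the balking queue, namely the mean time of the $j$-th arrival, and its use at a random horizon.

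\medskip

{\it Contributions~---} The proof has three steps.
\begin{itemize}
\item[(1)] We prove a Wald-type inequality that holds for every pricing policy (Proposition~\ref{prop:wald}). It replaces the regret decomposition, the coupling estimates, the recursion over windows, and the treatment of the overshoot at the end of each window.
\item[(2)] We bound the IPA estimator pathwise, by noting that its recursion takes convex combinations (Lemma~\ref{lem:ipa}). This is a differential form of the principle of Crandall and Tartar \cite{CT} that monotone maps commuting with translations are nonexpansive.
\item[(3)] We carry out the usual induction for stochastic gradient methods (Theorem~\ref{thm:price}). This step follows \cite{CLH,BHMR} and is not new.
\end{itemize}
Both theorems of \cite{BHMR} have a bound on the bias of the estimator among their hypotheses. We keep this hypothesis unchanged (Assumption~\ref{ass:tuning}).

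Section~\ref{sec:model} sets up the model. Sections~\ref{sec:queue}, \ref{sec:grad} and~\ref{sec:conv} contain the three steps, and Section~\ref{sec:regret} deduces the regret bound. Appendix~\ref{app} supplies the routine proof that the steady state exists and, as a complement, shows that the bias hypothesis can be met.

\section{Model and objectives}\label{sec:model}

This section recalls the setting of \cite{BHMR} and states the assumptions that we use.

\subsection{System dynamics}

Potential customers arrive at a first-come-first-served server as a Poisson process of rate $\Lambda$. A customer who sees price $p\in\mathcal{P}=[\underline{p},\overline{p}]\subset\mathbb{R}_+$ and workload $v$ joins with probability $H(p,v)$. We call such an arrival {\it effective}. The function $H$ is continuous in each argument, $H(p,v)\to0$ as $v\to\infty$, and $h:=\min_{p\in\mathcal{P}}H(p,0)>0$. The service times $S_n$ are i.i.d.\ copies of a variable $S$ with $\E S<\infty$.

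As in \cite{BHMR}, effective interarrival times are generated by inversion. Let $X_n$ be i.i.d.\ copies of a unit exponential variable $X$, independent of the service times, and put
\[
a(p,w,x):=\min\Big\{\ell\ge0:\ \Lambda\int_0^\ell H\big(p,(w-t)^+\big)\,\mathrm{d}t=x\Big\}.
\]
In the notation of \cite{BHMR} this is $F_p^{-1}(1-e^{-x};w)$. Since $H\le1$ and $H(p,0)\ge h$,
\begin{equation}\label{eq:a}
x/\Lambda\le a(p,w,x)\le w+x/(\Lambda h).
\end{equation}
Let $\mathcal{G}_n:=\sigma(X_i,S_i:i\le n)$. A {\it pricing policy} is a sequence $(q_n)_{n\ge1}$ in $\mathcal{P}$ such that $q_n$, the price paid by the $n$-th effective arrival, is $\mathcal{G}_{n-1}$-measurable. The interarrival times, and the workloads just before and just after effective arrivals, are
\[
A_n=a(q_n,\oW_{n-1},X_n),\qquad \uW_n=(\oW_{n-1}-A_n)^+,\qquad \oW_n=\uW_n+S_n.
\]
We write $\tA_n:=A_1+\dots+A_n$, and take $\oW_0=0$ unless stated otherwise.

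\begin{ass}\label{ass:a}
There is a constant $G$ such that, for almost every $x>0$, the partial derivatives of $a(\cdot,\cdot,x)$ exist on $\mathcal{P}\times\mathbb{R}_+$ and satisfy
\[
\text{(a)}\quad 0\le\partial_w a\le1,\qquad\qquad\text{(b)}\quad|\partial_p a|\le G\,(1+x).
\]
\end{ass}

\begin{remark}
This follows from Assumptions~3.3 and~3.4 of \cite{BHMR}, which are used there uniformly in the price and the initial workload. The first requires $0<1-\partial_wa<\Xi$ for a variable $\Xi$ with $\E\,\Xi^m<1$ for all $m\ge1$. This forces $\Xi\le1$ almost surely, and gives (a). The second, applied to the first interarrival time, gives $0\le\partial_pa\le G_{\max}$, and hence (b).\hfill$\spadesuit$
\end{remark}

\begin{example}\label{ex}
For positive and smooth $H$, differentiating $\Lambda\int_{w-a}^wH(p,v^+)\,\mathrm{d}v=x$ gives
\[
\partial_wa=1-\frac{H(p,w)}{H(p,(w-a)^+)},\qquad
\partial_pa=\frac{-\int_{w-a}^w\partial_pH(p,v^+)\,\mathrm{d}v}{H(p,(w-a)^+)}.
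\]
So (a) says only that $H$ is nonincreasing in the workload. Both joining functions considered in \cite{BHMR} also satisfy (b). For $H=e^{-\theta_1p-\theta_2v}$ we have $0\le\partial_pa\le\theta_1/\theta_2$ if $a\le w$, and $\partial_pa=\theta_1e^{\theta_1p}x/\Lambda$ otherwise. The last expression is unbounded in $x$, which is why we allow the factor $1+x$. For $H=(1+\theta_1p^2+\theta_2v^2)^{-1}$ we have $-\partial_pH=2\theta_1pH^2$, so that $0\le\partial_pa\le2\theta_1\overline{p}\,x/\Lambda$.\hfill$\blacklozenge$
\end{example}

\subsection{Objective function}

Let $\Psi(p)$ be the long-run revenue per unit of time at the constant price $p$, and let $p^*$ maximize $\Psi$ over $\mathcal{P}$. At a constant price the chain $(\oW_n)$ has a stationary law, under which the interarrival time has a mean $\mu(p)\in(0,\infty)$, and
\begin{equation}\label{eq:Psi}
\Psi(p)=p/\mu(p).
\end{equation}
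These standard facts are verified in Appendix~\ref{app:steady}.

\begin{ass}\label{ass:Psi}
The function $\Psi$ is differentiable, and there is $K_0>0$ such that
\[
(p^*-p)\,\nabla\Psi(p)\ge K_0\,(p-p^*)^2\qquad\text{for all }p\in\mathcal{P}.
\]
\end{ass}

This is the strong concavity part of \cite[Assumption~2.3]{BHMR}, in the form in which it is applied in \cite[Appendix~A.7]{BHMR}. Assumptions~\ref{ass:a} and~\ref{ass:Psi} are in force throughout.

\subsection{Learning algorithm}

The inputs are a price $p_0\in\mathcal{P}$, step sizes $\eta_k$, and deterministic nominal window lengths $0<T_1^*\le T_2^*\le\cdots$. During window $k$ the price is $p_{k-1}$, and the window closes at the first effective arrival after $T_k^*$ time units have passed. Thus, with $\tN_0:=0$, the indices
\[
\tN_k:=\min\big\{n:\ \tA_n>\tA_{\tN_{k-1}}+T_k^*\big\}
\]
are stopping times. Window $k$ contains $N_k:=\tN_k-\tN_{k-1}$ effective arrivals and has length $T_k:=\tA_{\tN_k}-\tA_{\tN_{k-1}}$. At its end the price becomes
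\begin{equation}\label{eq:update}
p_k:=\pi_{\mathcal{P}}\big[p_{k-1}+\eta_kg_k\big],
\end{equation}
where $\pi_{\mathcal{P}}$ is the projection onto $\mathcal{P}$ and $g_k$ is the estimator of $\nabla\Psi(p_{k-1})$ defined in Section~\ref{sec:grad}. The algorithm is therefore a pricing policy, with $q_n=p_{k-1}$ for $\tN_{k-1}<n\le\tN_k$.

The seeds after index $\tN_{k-1}$ are again i.i.d.\ unit exponentials. Let $Y_k$ be the number of their partial sums that do not exceed $\Lambda T_k^*$. Since $A_n\ge X_n/\Lambda$,
\begin{equation}\label{eq:poisson}
N_k\le1+Y_k,\qquad\text{where }Y_k\sim\mathrm{Poisson}(\Lambda T_k^*)\text{ is independent of }\mathcal{G}_{\tN_{k-1}}.
\end{equation}

\section{The effective arrival process}\label{sec:queue}

In this section we compare an arbitrary pricing policy with the constant price $p^*$. Write $\mu^*:=\mu(p^*)$. Let $u_j(w)$ be the mean of $\tA_j$ when the price is always $p^*$ and $\oW_0=w$; it is finite by \eqref{eq:a}. Then $u_0=0$, and conditioning on the first arrival gives
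\begin{equation}\label{eq:u}
u_{j+1}(w)=\E\,\phi_j\big(w,a(p^*,w,X)\big),\qquad\text{where}\quad
\phi_j(w,\ell):=\ell+\E\,u_j\big((w-\ell)^++S\big).
\end{equation}

\begin{lemma}\label{lem:u}
For every $j\ge0$, the function $u_j$ is nondecreasing and $1$-Lipschitz, and
\[
u_{j+1}(0)-u_j(0)\le\mu^*.
\]
\end{lemma}

\begin{proof}
Raise $w$ by $\delta>0$. By Assumption~\ref{ass:a}(a), $a$ rises by some $\delta'\in[0,\delta]$, and so $(w-a)^+$ rises by an amount in $[0,\delta-\delta']$. If $u_j$ is nondecreasing and $1$-Lipschitz, then $\phi_j(w,a)$ rises by an amount in $[0,\delta]$. The first claim follows from \eqref{eq:u} by induction.

Since $a$ and $(w-a)^+$ are nondecreasing in $w$, all workloads and interarrival times are nondecreasing in $\oW_0$. The mean of $A_{j+1}$ from an empty start, which is $u_{j+1}(0)-u_j(0)$, is therefore at most its mean from a stationary start, which is $\mu^*$.
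\end{proof}

\begin{propn}\label{prop:wald}
For every pricing policy and every $(\mathcal{G}_n)$-stopping time $\tau$ with finite mean,
\[
\E\,\tA_\tau\le\mu^*\,\E\,\tau+2G\,\E\sum_{n=1}^{\tau}|q_n-p^*|.
\]
\end{propn}

\begin{proof}
When $\ell$ rises by $\delta$, the first term of $\phi_j(w,\ell)$ rises by $\delta$, and by Lemma~\ref{lem:u} the second falls by an amount in $[0,\delta]$. So $\phi_j$ is $1$-Lipschitz in $\ell$. By \eqref{eq:u}, Assumption~\ref{ass:a}(b) and $\E[1+X]=2$, it follows that for all $q\in\mathcal{P}$ and $w\ge0$,
\[
\E\,\phi_j\big(w,a(q,w,X)\big)\le u_{j+1}(w)+2G\,|q-p^*|.
\]
At $(q,w)=(q_n,\oW_{n-1})$ the left-hand side equals $\E[A_n+u_j(\oW_n)\mid\mathcal{G}_{n-1}]$. Hence, for fixed $m$,
\[
M_n:=\tA_n+u_{m-n}(\oW_n)-2G\sum_{i=1}^n|q_i-p^*|,\qquad0\le n\le m,
\]
is a supermartingale with $M_0=u_m(0)$. Optional stopping at $\sigma:=\min\{\tau,m\}$ gives $\E M_\sigma\le u_m(0)$. By Lemma~\ref{lem:u},
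\[
u_{m-\sigma}(\oW_\sigma)\ge u_{m-\sigma}(0)\ge u_m(0)-\mu^*\sigma .
\]
The terms $u_m(0)$ cancel, which leaves the claim with $\sigma$ in place of $\tau$. Let $m\to\infty$ and use monotone convergence.
\end{proof}

\section{Gradient estimator}\label{sec:grad}

We now recall the IPA estimator of \cite[Section~4]{BHMR} and bound it pathwise. Fix a window $k$ and number its effective arrivals $1,\dots,N_k$, so that $\oW_0$ denotes the workload at its start. The price derivatives $D_n$ of the interarrival times and $Z_n$ of the workloads are computed from $Z_0:=0$ and
\begin{equation}\label{eq:ipa}
D_n:=b_n+c_nZ_{n-1},\qquad Z_n:=(Z_{n-1}-D_n)\,\mathbf{1}\{\uW_n>0\},
\end{equation}
where $b_n$ and $c_n$ are the values of $\partial_pa$ and $\partial_wa$ at $(p_{k-1},\oW_{n-1},X_n)$. Put $t_n:=D_1+\dots+D_n$. Substituting the sample means $T_k/N_k$ and $t_{N_k}/N_k$ for $\mu$ and $\mu'$ in $\nabla\Psi=1/\mu-p\mu'/\mu^2$ gives the estimator
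\begin{equation}\label{eq:g}
g_k:=\frac{N_k}{T_k}\Big(1-p_{k-1}\frac{t_{N_k}}{T_k}\Big).
\end{equation}

\begin{lemma}\label{lem:ipa}
Almost surely, $|t_n|\le G\sum_{i=1}^n(1+X_i)$ for all $n$.
\end{lemma}

\begin{proof}
Let $s_n:=t_n+Z_n$, the derivative of the $n$-th departure time, so that $s_0=t_0=0$. Then \eqref{eq:ipa} gives
\[
t_n=(1-c_n)\,t_{n-1}+c_n\,s_{n-1}+b_n,\qquad s_n\in\{s_{n-1},t_n\}.
\]
As $c_n\in[0,1]$, the quantity $\max\{|t_n|,|s_n|\}$ grows by at most $|b_n|\le G(1+X_n)$ at step $n$.
\end{proof}

\begin{propn}\label{prop:var}
There is a constant $C_1$ such that $\E[g_k^2\mid\mathcal{G}_{\tN_{k-1}}]\le C_1$ for all $k\ge1$.
\end{propn}

\begin{proof}
Lemma~\ref{lem:ipa} and $X_i\le\Lambda A_i$ give $|t_{N_k}|\le G(N_k+\Lambda T_k)$. By \eqref{eq:poisson}, $N_k/T_k\le r_k:=(1+Y_k)/T_k^*$. Therefore
\[
|g_k|\le r_k\big(1+\overline{p}\,G\,(r_k+\Lambda)\big).
\]
Here $r_k$ is independent of $\mathcal{G}_{\tN_{k-1}}$. Its fourth moment is bounded uniformly over $T_k^*\ge T_1^*$, because $\E(1+Y_k)^4$ is a polynomial of degree four in $T_k^*$.
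\end{proof}

As in \cite{BHMR}, the value of $C_1$ is not prescribed. We take it so large that $C_1\ge K_0^2$.

\section{Convergence analysis}\label{sec:conv}

This section establishes the rate at which the prices approach $p^*$. Let $\mathcal{F}_k:=\sigma(g_1,\dots,g_k)$, so that $p_k$ is $\mathcal{F}_k$-measurable, and measure the bias by
\[
B_k:=\E\Big[\big(\E[g_k\mid\mathcal{F}_{k-1}]-\nabla\Psi(p_{k-1})\big)^2\Big]^{1/2}.
\]
The following hypothesis is \cite[Assumption~6.3]{BHMR}.

\begin{ass}\label{ass:tuning}
We have $\eta_k=\eta k^{-\alpha}$ with $\eta>0$ and $\frac12<\alpha\le1$, and for all $k\ge1$,
\[
\text{(a)}\quad\Big(1+\frac1k\Big)^\alpha\le1+\frac{K_0}{2}\,\eta_k,\qquad\qquad
\text{(b)}\quad B_k\le\frac{K_0}{8}\,k^{-\alpha}.
\]
\end{ass}

Part (a) with $k=1$ gives $2\eta K_0>1$. We may therefore define, as in \cite{BHMR},
\[
k_0:=\max\{k:2\eta_kK_0>1\},\qquad
C_4:=\max\big\{k_0^\alpha(\overline{p}-\underline{p})^2,\ 8\eta C_1/K_0\big\}.
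\]
Note that $C_4\ge8\eta K_0>1$.

\begin{thm}[Theorem 6.4 of \cite{BHMR}]\label{thm:price}
If Assumption~\ref{ass:tuning} holds, then for all $k\ge1$,
\[
e_k:=\E\big[(p_{k-1}-p^*)^2\big]\le C_4k^{-\alpha}.
\]
\end{thm}

\begin{proof}
For $k\le k_0$ the claim follows from $e_k\le(\overline{p}-\underline{p})^2$. Suppose that it holds for some $k\ge k_0$, and put $y:=K_0\eta_k$. Then $y\le2K_0\eta_{k+1}\le1$.

The projection in \eqref{eq:update} does not increase the distance to $p^*$. Expand the square, and condition on $\mathcal{F}_{k-1}$ in the cross term. Assumption~\ref{ass:Psi}, the Cauchy--Schwarz inequality and Proposition~\ref{prop:var} give
\[
e_{k+1}\le(1-2y)\,e_k+2\eta_kB_k\sqrt{e_k}+\eta_k^2C_1
\le(1-y)\,e_k+y\Big(\frac{B_k^2}{K_0^2}+\frac{\eta_kC_1}{K_0}\Big),
\]
where the second step uses $2B_k\sqrt{e_k}\le K_0e_k+B_k^2/K_0$. Each of the two terms in the last bracket is at most $C_4k^{-\alpha}/8$, by Assumption~\ref{ass:tuning}(b) and the definition of $C_4$. Consequently, by Assumption~\ref{ass:tuning}(a),
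\[
e_{k+1}\le\Big(1-\frac{3y}{4}\Big)C_4k^{-\alpha}\le\frac{C_4k^{-\alpha}}{1+y/2}\le C_4(k+1)^{-\alpha}.\qedhere
\]
\end{proof}

\section{Regret analysis}\label{sec:regret}

We can now prove the main result. The regret after $L$ windows, as defined in \cite[Section~6]{BHMR}, is
\[
R(L):=\sum_{k=1}^L\Big(\Psi(p^*)\,\E[T_k]-\E[p_{k-1}N_k]\Big).
\]

\begin{thm}[Theorem 6.5 of \cite{BHMR}, with an explicit constant]\label{thm:regret}
If Assumption~\ref{ass:tuning} holds, then for all $L\ge1$,
\[
R(L)\le\big(1+2G\,\Psi(p^*)\big)\sqrt{C_4}\,\sum_{k=1}^L(1+\Lambda T_k^*)\,k^{-\alpha/2}
=\mathcal{O}\Big(\sum_{k=1}^LT_k^*\,k^{-\alpha/2}\Big).
\]
\end{thm}

\begin{proof}
The stopping time $\tau:=\tN_L$ has finite mean by \eqref{eq:poisson}. Multiply the inequality of Proposition~\ref{prop:wald} by $\Psi(p^*)=p^*/\mu^*$. This gives
\[
R(L)=\Psi(p^*)\,\E\,\tA_\tau-\E\sum_{n=1}^\tau q_n
\le\E\sum_{n=1}^\tau\Big(p^*-q_n+2G\,\Psi(p^*)\,|q_n-p^*|\Big).
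\]
Group the customers by window. Since $N_k\le1+Y_k$ and $Y_k$ is independent of $p_{k-1}$,
\begin{equation}\label{eq:general}
R(L)\le\big(1+2G\,\Psi(p^*)\big)\sum_{k=1}^L(1+\Lambda T_k^*)\,\E|p_{k-1}-p^*|.
\end{equation}
Finally, $\E|p_{k-1}-p^*|\le\sqrt{C_4}\,k^{-\alpha/2}$ by Theorem~\ref{thm:price}, and $1+\Lambda T_k^*\le(1/T_1^*+\Lambda)\,T_k^*$.
\end{proof}

\section{Concluding remarks}

We have derived the two main theorems of \cite{BHMR} from the one-step bounds of Assumption~\ref{ass:a}. The service times need only a finite mean, and the stationary workload need not have one. Inequality \eqref{eq:general} uses neither the update rule nor the concavity of $\Psi$, so it turns a convergence rate for any other algorithm with the same windows into a regret bound. Two questions lie outside this argument.
\begin{itemize}
\item[$\circ$] How slowly may the windows grow if Assumption~\ref{ass:tuning}(b) is to hold? Appendix~\ref{app:bias} gives no rate. The bias rate stated in \cite[Proposition~5.1]{BHMR} is a separate assertion, which we neither use nor reprove.
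\item[$\circ$] Does Proposition~\ref{prop:wald} have an analogue for objectives that include holding costs? There the effect of extra work need not be Lipschitz.
\end{itemize}

\appendix

\section{Complementary proofs}\label{app}

We use the law of large numbers for regenerative sequences \cite[Chapter~VI]{Asm} in the following form. Suppose that, after a finite delay, a real sequence splits into i.i.d.\ cycles of finite mean length. Suppose also that its terms are nonnegative, or that the largest absolute partial sum within a cycle is integrable. Then its averages converge almost surely to the mean cycle sum divided by the mean cycle length.

\subsection{Existence of the steady state and proof of (\ref{eq:Psi})}\label{app:steady}

Fix a constant price $p$. From state $v$ the chain $(\uW_n)$ has mean increment
\[
\E S-\E\min\{a(p,v+S,X),\,v+S\}.
\]
Since $H(p,w)\to0$, we have $a(p,w,x)\to\infty$ as $w\to\infty$. By Fatou's lemma, the mean increment is at most $-1$ for all $v$ above some $v_0$. For $v\le v_0$ it is at most $\E S$, and by \eqref{eq:a} the chain jumps to $0$ with probability at least $\varepsilon:=\prob(X\ge\Lambda(v_0+S))>0$. Hence
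\[
\Phi(v):=v+\varepsilon^{-1}(1+\E S)\,\mathbf{1}\{v>0\}
\]
has mean increment at most $-1$ at every $v>0$. By optional stopping, the mean time to reach $0$ from $v$ is at most $\Phi(v)$. As $\E S<\infty$, the return time to $0$ also has finite mean.

The visits to $0$ thus cut the process into i.i.d.\ cycles of finite mean length. The normalized occupation measure of a cycle is a stationary law, and $\tA_n/n\to\mu(p)$ almost surely from any initial workload. By \eqref{eq:a},
\[
X_n/\Lambda\le A_n\le\oW_{n-1}-\uW_n+X_n/(\Lambda h).
\]
Summing over $n$ shows that $1/\Lambda\le\mu(p)\le\E S+1/(\Lambda h)$. The long-run revenue rate is $\lim_n pn/\tA_n=p/\mu(p)$.\qed

\subsection{Assumption~\ref{ass:tuning} can be met}\label{app:bias}

Theorems~\ref{thm:price} and~\ref{thm:regret} do not rely on this subsection. Part (a) of the assumption holds for $\eta\ge2/K_0$, because $(1+1/k)^\alpha\le1+k^{-\alpha}$. The next result shows that part (b) can be arranged by choosing $T_1^*,T_2^*,\dots$ in turn. It applies to both joining functions of Example~\ref{ex}, and its proof is a standard consistency argument for IPA; see \cite{Gla} and compare \cite[Proposition~4.2]{BHMR}.

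\begin{propn}
Suppose in addition that $a$ is continuously differentiable in $(p,w)$ and nondecreasing in $p$. Fix $k$, the step sizes, and $T_1^*,\dots,T_{k-1}^*$. Then $B_k\to0$ as $T_k^*\to\infty$.
\end{propn}

\begin{proof}
Run the queue and the recursion \eqref{eq:ipa} forever at a constant price $p$, with the same seeds for all $p$. The sequence $(A_n,D_n)$ starts afresh after each index with $\uW_n=0$. A generic cycle has $\oW_0$ distributed as $S$ and ends at $\kappa(p):=\min\{n\ge1:\uW_n=0\}$. The workloads are nonincreasing in $p$, so $\kappa(p)\le\kappa(\underline{p})$. By Lemma~\ref{lem:ipa},
\[
\max_{n\le\kappa(p)}|t_n|\le G\sum_{i=1}^{\kappa(\underline{p})}(1+X_i),
\]
and the right-hand side is integrable by Wald's identity. Hence, from any initial workload, $t_n/n\to d(p):=\E\,t_{\kappa(p)}/\E\,\kappa(p)$ almost surely.

For fixed $p$, almost surely no $n$ has $A_n=\oW_{n-1}$, because $X_n$ has a density. On this event $\kappa$ is constant near $p$, and each $\tA_n$ is continuously differentiable near $p$ with derivative $t_n$. By dominated convergence, $d$ is continuous. Moreover, $\tA_n$ is Lipschitz in the price, so Fubini's theorem gives, almost surely,
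\[
\tA_n(p)-\tA_n(q)=\int_q^pt_n(z)\,\mathrm{d}z .
\]
Divide by $n$ and let $n\to\infty$. By Lemma~\ref{lem:ipa}, $t_n(z)/n$ is almost surely bounded in $(n,z)$, and we obtain $\mu(p)-\mu(q)=\int_q^pd(z)\,\mathrm{d}z$. Thus $d=\mu'$.

It follows that, for each starting pair $(p,w)$, the estimator \eqref{eq:g} converges almost surely to $\nabla\Psi(p)$ as the nominal window length $T$ tends to infinity. The proof of Proposition~\ref{prop:var} bounds its second moment uniformly in $(p,w)$ and $T\ge1$. Its bias $\beta_T(p,w)$ is therefore uniformly bounded and tends to $0$. By Jensen's inequality,
\[
B_k^2\le\E\Big[\beta_{T_k^*}\big(p_{k-1},\oW_{\tN_{k-1}}\big)^2\Big].
\]
The law of $(p_{k-1},\oW_{\tN_{k-1}})$ does not depend on $T_k^*$, so bounded convergence gives $B_k\to0$.
\end{proof}

\end{document}
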